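\documentclass{article}
\usepackage[scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{On factorization of multivariate auto-correlation\\ matrix polynomials of arbitrary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
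We study factorizations $\Gamma=X\wt X$, where $X$ is a $K\times r$ matrix polynomial of rank $r$ in $d$ variables with prescribed degree bounds, and $\wt X$ is its conjugate reversal. Usevich, Flamant, Clausel and Brie characterized uniqueness for $d=r=1$. Suppose that $d=1$, or that $\Gamma$ has rank at least $r-1$ outside a set of codimension three, points at infinity included. The latter holds for $r=1$ and for almost every $X$. We prove that $X$ is then unique up to a constant unitary factor if and only if no nontrivial constant combination of its columns is divisible by an irreducible polynomial that is not proportional to its own reversal. Under the same assumption we list all factorizations. It follows, for positive degree bounds, that almost every $X$ is determined by $\Gamma$ exactly when $K>r$ or $d,r\ge2$. Codimension three cannot be replaced by two: the criterion then fails for $d=K=r=2$, and deciding uniqueness is coNP-hard.

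\medskip
\noindent\emph{Keywords:} matrix polynomial, auto-correlation, multivariate factorization, uniqueness, para-unitary matrix, greatest common divisor.
\end{abstract}

\section{Introduction}

Let $\cP_n$, where $n=(n_1,\dots,n_d)$, be the space of complex polynomials in $z=(z_1,\dots,z_d)$ of degree at most $n_j$ in $z_j$. Let $X\in\cP_n^{K\times r}$ have rank $r\ge1$ over the field of rational functions, and put
\begin{equation}\label{eq:paf}
\Gamma(z)=X(z)\wt X(z),\qquad \wt X(z):=z_1^{n_1}\cdots z_d^{n_d}\,X(1/\bar z_1,\dots,1/\bar z_d)^* .
\end{equation}
A \emph{solution} is a matrix $Y\in\cP_n^{K\times r}$ with $Y\wt Y=\Gamma$. Two solutions are \emph{equivalent} if they differ by a constant unitary right factor, and the factorization is \emph{essentially unique} if there is only one class. We consider two questions:
\begin{itemize}
\item for which $X$ is \eqref{eq:paf} essentially unique?
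\item what are the other classes when it is not?
\end{itemize}
If $X_{i\ell}=\sum_m x_{i\ell}[m]z^m$, then the coefficient of $z^{n+k}$ in $\Gamma_{ij}$ is $\sum_{\ell}\sum_m x_{i\ell}[m+k]\overline{x_{j\ell}[m]}$. So the problem is to identify a $d$-dimensional filter with $r$ white inputs and $K$ outputs from the output correlations. It is also the problem of phase retrieval for an incoherent mixture of $r$ vector-valued images.

For $d=r=1$, Usevich, Flamant, Clausel and Brie \cite[Theorem 1]{UFCB} proved that the factorization is essentially unique if and only if the greatest common divisor (GCD) of the entries of $\Gamma$ has all its roots on the unit circle $\T$. We extend their theorem to arbitrary $d$ and $r$. Put
\[
H:=\gcd\{r\times r\text{ minors of }\Gamma\},\qquad
\Sigma:=\{\zeta\in(\mathbb P^1)^d:\ \rank\Gamma(\zeta)\le r-2\}.
\]
An irreducible polynomial, or \emph{prime}, $p$ is called \emph{symmetric} if $\wt p$ is proportional to $p$, and \emph{asymmetric} otherwise. For $d=1$, a prime is symmetric when its root is on $\T$. The empty set has infinite codimension.

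\begin{theorem}\label{thm:main}
Suppose that $d=1$ or $\codim\Sigma\ge3$. Then the following are equivalent:
\begin{enumerate}
\item the factorization \eqref{eq:paf} is essentially unique;
\item there is no $c\in\C^r\setminus\{0\}$ such that an asymmetric prime divides all entries of $Xc$.
\end{enumerate}
If $d=1$ or $r=1$, both hold if and only if all prime factors of $H$ are symmetric.
\end{theorem}

For $r=1$ the set $\Sigma$ is empty, so Theorem~\ref{thm:main} contains the theorem of \cite{UFCB}. Condition 2 says that uniqueness in rank $r$ is decided by the rank-one problems for the vectors $Xc$. We also list all solutions under the same assumption (Proposition~\ref{prop:uni} and Theorem~\ref{thm:enum}).

The condition $\codim\Sigma\ge3$ holds for almost every $X$. We deduce that, for positive degree bounds, almost every $X$ is determined by $\Gamma$ if and only if $K>r$ or $\min(d,r)\ge2$ (Corollary~\ref{cor:generic}). In particular, the ``twin image'' $\wt X$ of scalar phase retrieval has no analogue for generic square matrices of size at least two in several variables.

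The next theorem shows that the number three is optimal, and that no efficient criterion should be expected below it.

\begin{theorem}\label{thm:hard}
Let $d=K=r=2$. There are matrices $X$ with $\Sigma$ finite which satisfy condition 2 of Theorem~\ref{thm:main} and for which \eqref{eq:paf} is not essentially unique. Deciding essential uniqueness is coNP-hard, even if $X$ is given by a dense list of integer coefficients, $\Sigma$ is finite, and condition 2 holds.
\end{theorem}

Both theorems rest on a classification of the solutions by local data, which needs no assumption on $\Sigma$ (Theorem~\ref{thm:class}).

\emph{Related work.}
In one variable, much is known beyond rank one. Ephremidze, Selesnick and Spitkovsky \cite{ESS} found all polynomial factors when $\det\Gamma$ has simple roots. Hanselka and Sinn \cite[Theorem 4.1]{HS}, working on the real line, put the factorizations of any nonsingular positive semidefinite matrix polynomial in bijection with those of its Smith form. Baggio and Ferrante \cite{BF} parametrized the minimal spectral factors of rational densities of any rank by all-pass divisors. Descriptions by invariant subspaces are classical for Riccati equations \cite{LR}, and uniqueness for tall univariate matrices without zeros is standard in blind identification \cite{ALM}. We therefore do not claim the case $d=1$ as new. We include a short proof because the multivariate argument uses it.

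In several variables, the scalar case $K=r=1$ is due to Bruck and Sodin \cite{BS} and Hayes \cite{Hayes}: solutions arise by reversing prime factors. For matrices, uniqueness is known among factors of outer type \cite{ES}, a restriction that we do not impose. The univariate method of moving one root at a time does not carry over, since bivariate para-unitary matrices need not split into elementary ones \cite{Park}. We know of no earlier uniqueness criterion or enumeration of unconstrained factors for $d,r\ge2$, and this is the range where our contribution lies. Among our tools, localization is borrowed from the theory of quadratic forms, as in \cite{HS}. Toral polynomials come from \cite{AMS}, and Lemma~\ref{lem:noether} is a version of Max Noether's $AF+BG$ theorem.

\emph{Caveat.}
As in \cite{UFCB}, the degree bound is part of the data, and vanishing leading coefficients count as roots at infinity. Divisibility, GCDs and the set $\Sigma$ are all understood in this sense. The number of columns of a solution is always the rank of $\Gamma$.

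\emph{Organization of the paper.}
Section~\ref{sec:back} fixes the algebraic language. Section~\ref{sec:uniq} contains the classification, the proof of Theorem~\ref{thm:main} and the generic case. Section~\ref{sec:enum} enumerates the solutions and proves Theorem~\ref{thm:hard}.

\section{Background: multivariate polynomials with roots at infinity}\label{sec:back}

\subsection{Forms and conjugate reversal}

We identify $A\in\cP_t$ with the multihomogeneous polynomial $w_1^{t_1}\cdots w_d^{t_d}A(z_1/w_1,\dots,z_d/w_d)$, and call it a \emph{form of degree $t$}. It \emph{involves} the $j$th variable if $t_j>0$. Divisibility is taken in $\C[z_1,w_1,\dots,z_d,w_d]$, where factors of nonzero forms are again forms. Primes and GCDs are defined up to nonzero scalars. The prime $w_j$ plays the role of $z_j-\infty$. A prime that involves one variable only is linear.

Forms have zero sets in $\cZ:=(\mathbb P^1)^d$, and a family of forms is coprime exactly when its common zero set has codimension at least two. In particular, $\codim\Sigma\ge2$ means that the minors of order $r-1$ of $\Gamma$ are coprime. The minor of order $0$ is $1$.

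Conjugate reversal conjugates coefficients, exchanges $z_j$ with $w_j$, and transposes matrices. It is an involution, it satisfies $\wt{AB}=\wt B\wt A$, and it extends to quotients of forms. Let $F=\C(z)$ be the field of quotients of forms of equal degree. A matrix $U$ over $F$ satisfies $\wt U=U^*$ on the torus $\T^d$, away from its poles. A nonzero polynomial does not vanish on any nonempty open subset of $\T^d$. Hence
\begin{equation}\label{eq:aniso}
\wt u u\ne0\qquad\text{for all }u\in F^r\setminus\{0\}.
\end{equation}
A matrix $U\in F^{r\times r}$ is \emph{para-unitary} if $U\wt U=I_r$.

Let $\nu_p$ be the exponent of the prime $p$ in a quotient of forms; for a matrix, take the minimum over the entries. Then $\nu_{\wt p}(\wt f)=\nu_p(f)$. A quotient of forms with $\nu_p\ge0$ for all $p$ is a form. The ring $\cO_p:=\{f\in F:\nu_p(f)\ge0\}$ is a discrete valuation ring, and $\bigcap_p\cO_p=\C$.

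A prime $p$ is \emph{toral} if it divides every form that vanishes at all zeros of $p$ in $\T^d$. Since $\wt p$ is such a form, toral primes are symmetric. For $d=1$ the converse holds too.

\begin{lemma}\label{lem:toral}
If $p$ is toral, then $\nu_p(\wt uu)=2\nu_p(u)$ for all $u\in F^r\setminus\{0\}$.
\end{lemma}
\begin{proof}
After multiplying $u$ by an element of $F$, we may assume $\nu_p(u)=0$. Write $u=a/b$ with a vector of forms $a$ and a form $b$, where $p\nmid a_ib$ for some $i$. There is $\zeta\in\T^d$ with $p(\zeta)=0$ and $a_i(\zeta)b(\zeta)\neq0$. Neither $\wt aa$ nor $\wt bb$ vanishes at $\zeta$, so $p$ divides neither.
\end{proof}

\subsection{Lattices and their duals}

A \emph{lattice at $p$} is a finitely generated $\cO_p$-submodule of $F^r$ that spans $F^r$. It can be written as $\Lambda=B\cO_p^r$ with $B\in GL_r(F)$, and its \emph{index} is $\iota(\Lambda):=\nu_p(\det B)$. If $\Lambda'\subset\Lambda$, then $\Lambda/\Lambda'$ has length $\iota(\Lambda')-\iota(\Lambda)$.

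The \emph{dual} of a lattice $\Lambda=B\cO_{\wt p}^r$ at $\wt p$ is the following lattice at $p$:
\begin{equation}\label{eq:dual}
\Lambda^\#:=\{u\in F^r:\ \wt vu\in\cO_p\text{ for all }v\in\Lambda\}=\wt B^{-1}\cO_p^r .
\end{equation}
Duality reverses inclusions, and $\Lambda^{\#\#}=\Lambda$, $\iota(\Lambda^\#)=-\iota(\Lambda)$, $(\cO_{\wt p}^r)^\#=\cO_p^r$.

\section{Uniqueness of factorizations}\label{sec:uniq}

Throughout, $Q$ is the GCD of the $r\times r$ minors of $X$, and $X_I$ is the submatrix of $X$ formed by the rows in $I$.

\subsection{Key lemmas and the classification of solutions}

\begin{lemma}\label{lem:para}
We have $H=Q\wt Q$. The solutions are the matrices $XU$ with $U$ para-unitary and $XU\in\cP_n^{K\times r}$. The GCD of the $r\times r$ minors of such a solution is $Q\det U$.
\end{lemma}
\begin{proof}
If $|I|=|J|=r$, then $\det\Gamma_{IJ}=\det X_I\cdot\wt{\det X_J}$, which gives $H=Q\wt Q$. Let $Y$ be a solution. If a row $a$ over $F$ satisfies $aX=0$, then $(aY)\wt{(aY)}=a\Gamma\wt a=0$, so $aY=0$ by \eqref{eq:aniso}. Thus $Y=XU$ with $U\in F^{r\times r}$. Since $X$ has a left inverse, $XU\wt U\wt X=X\wt X$ gives $U\wt U=I_r$. The converse is clear, and the last claim follows from $\det Y_I=\det X_I\det U$.
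\end{proof}

\begin{definition}
A \emph{flip} is a divisor $T$ of $Q$, up to scalars, such that $T$ and $\wt T$ are coprime. We put $\beta_T:=\wt T/T$. A solution $XU$ \emph{realizes} $T$ if $\det U$ is a constant multiple of $\beta_T$.
\end{definition}

All prime factors of a flip are asymmetric. Every solution realizes exactly one flip, namely the reduced denominator of $\delta=\det U$. Indeed, $\delta\wt\delta=1$ gives $\nu_p(\delta)=-\nu_{\wt p}(\delta)$, and $Q\delta$ is a form.

\begin{lemma}\label{lem:elem}
Let $c\in\C^r$ be a unit vector, and let $T$ be a form coprime to $\wt T$ that divides $Xc$. Then $T$ is a flip, and it is realized by
\begin{equation}\label{eq:elem}
Y=X\bigl(I_r+(\beta_T-1)cc^*\bigr).
\end{equation}
If $T$ is not constant, then $Y$ is not equivalent to $X$.
\end{lemma}
\begin{proof}
The matrix in parentheses is unitarily similar to $\diag(\beta_T,1,\dots,1)$, so it is para-unitary with determinant $\beta_T$. The matrix $Y=X+(\wt T-T)(Xc/T)c^*$ has entries in $\cP_n$. Finally, $\beta_T$ is not constant unless $T$ is.
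\end{proof}

To describe all solutions, we record the poles that a column of $U$ may have along each prime. Put
\[
L_p:=\{u\in F^r:\ \nu_p(Xu)\ge0\}.
\]
The Smith form of $X$ at $p$ shows that $L_p$ is a lattice that contains $\cO_p^r$ and has index $-\nu_p(Q)$. Put
\[
N_p:=L_{\wt p}^\#\subset\cO_p^r,\qquad M_p:=L_p/N_p .
\]

\begin{lemma}\label{lem:smith}
Let $\lambda_1\le\dots\le\lambda_r$ be the exponents in the Smith form of $\Gamma$ at $p$, and let $\pi$ be a uniformizer of $\cO_p$. Then $M_p\cong\bigoplus_i\cO_p/(\pi^{\lambda_i})$. In particular, $M_p$ has length $\nu_p(H)$, and it is cyclic if and only if $p$ does not divide all minors of order $r-1$ of $\Gamma$.
\end{lemma}
\begin{proof}
Choose $D\in\cP_n$ divisible by neither $p$ nor $\wt p$, and put $X'=X/D$ and $\Gamma'=X'\wt{X'}$. These matrices have entries in $\cO_p$. By \eqref{eq:dual}, the dual of $\wt{X'}\cO_p^K$ is $\{v:X'v\in\cO_{\wt p}^K\}=L_{\wt p}$. So $N_p=\wt{X'}\cO_p^K$. Multiplication by $X'$ is injective, and
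\begin{equation}\label{eq:images}
X'L_p=\cO_p^K\cap\Gamma'F^K,\qquad X'N_p=\Gamma'\cO_p^K .
\end{equation}
The claim follows by putting $\Gamma'$ in Smith form.
\end{proof}

\begin{definition}
A family $\Lambda=(\Lambda_p)_p$, with one lattice at each prime, is \emph{admissible} if $\Lambda_p\subset L_p$ and $\Lambda_p=\Lambda_{\wt p}^\#$ for all $p$. We put $W(\Lambda):=\bigcap_p\Lambda_p$, a complex subspace of $F^r$.
\end{definition}

By duality, an admissible family satisfies $N_p\subset\Lambda_p\subset L_p$. The conditions at different pairs $\{p,\wt p\}$ are independent, and they can be read off as follows.
\begin{itemize}
\item If $p\nmid H$, then $M_p=0$ and $\Lambda_p=\cO_p^r$.
\item If $p$ is toral, then $\Lambda_p=\cO_p^r$. Indeed, every $u\in\Lambda_p=\Lambda_p^\#$ has $\wt uu\in\cO_p$. So $\Lambda_p\subset\cO_p^r$ by Lemma~\ref{lem:toral}, and duality gives equality.
\item If $p$ is asymmetric, then $\Lambda_p/N_p$ is an arbitrary submodule of $M_p$, and it determines $\Lambda_{\wt p}$.
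\item At the remaining primes, $\Lambda_p$ is any self-dual lattice inside $L_p$.
\end{itemize}

\begin{theorem}\label{thm:class}
Every admissible family satisfies $\dim W(\Lambda)\le r$. The map $XU\mapsto(U\cO_p^r)_p$ induces a bijection from the classes of solutions onto the admissible families with $\dim W(\Lambda)=r$.
\end{theorem}
\begin{proof}
If $u,v\in W(\Lambda)$, then $\wt vu\in\bigcap_p\cO_p=\C$. This constant equals $v(z)^*u(z)$ on $\T^d$ away from the poles, so it defines an inner product on $W(\Lambda)$. A matrix $U$ formed by $k$ orthonormal vectors satisfies $\wt UU=I_k$, so $k\le r$.

Suppose that $\dim W(\Lambda)=r$, and let the columns of $U$ be an orthonormal basis. Then $U$ is para-unitary. Its columns lie in every $L_p$, so $XU$ is a solution. We have $U\cO_p^r\subset\Lambda_p$ for all $p$. Dualizing the inclusion at $\wt p$ gives $\Lambda_p\subset\wt U^{-1}\cO_p^r=U\cO_p^r$, so equality holds.

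Conversely, let $XU$ be a solution. The family $(U\cO_p^r)_p$ is admissible by \eqref{eq:dual}, and its intersection is $U\C^r$. Two solutions $XU$ and $XU'$ give the same family if and only if $U^{-1}U'$ is constant. A constant para-unitary matrix is unitary.
\end{proof}

In particular, if all prime factors of $H$ are toral, then \eqref{eq:paf} is essentially unique, whatever $\Sigma$ is.

To each flip $T$ we attach an admissible family $\Lambda^T$. For $p\mid T$, choose a lattice of index $-\nu_p(T)$ between $\cO_p^r$ and $L_p$; this is possible because $T\mid Q$. For $p\mid\wt T$, take the dual of the lattice chosen at $\wt p$. At all other primes take $\cO_p^r$. Then, for all $p$,
\begin{equation}\label{eq:LT}
\iota(\Lambda^T_p)=\nu_p(\beta_T),\qquad \nu_p(Tu)\ge0\quad\text{for }u\in\Lambda_p^T .
\end{equation}

\begin{lemma}\label{lem:cyclic}
Suppose that $\codim\Sigma\ge2$. Then each flip $T$ is realized by at most one class, and it is realized if and only if $\dim W(\Lambda^T)=r$. If $XU$ realizes $T$, then the entries of $TU$ are forms of degree $\deg T$.
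\end{lemma}
\begin{proof}
Every $M_p$ is cyclic by Lemma~\ref{lem:smith}. So the lattices between $N_p$ and $L_p$ form a chain, and each is determined by its index. The index of $U\cO_p^r$ is $\nu_p(\det U)$. Hence $XU$ realizes $T$ if and only if $U\cO_p^r=\Lambda_p^T$ for all $p$. Now apply Theorem~\ref{thm:class} and \eqref{eq:LT}.
\end{proof}

\subsection{The univariate case}

In one variable, the dimension condition in Theorem~\ref{thm:class} always holds. This gives the following form of the results of \cite{ESS,HS,BF}.

\begin{proposition}\label{prop:uni}
Let $d=1$. The classes of solutions are in bijection with the choices of one submodule of $M_{z-\alpha}$ for each root $\alpha$ of $H$ with $|\alpha|<1$. Every flip is realized. The factorization is essentially unique if and only if all roots of $H$ lie on $\T$.
\end{proposition}
\begin{proof}
Let $\Lambda$ be admissible, let $k=\deg Q$, and put $\Delta_p=\{u\in F^r:\nu_p(Qu)\ge0\}$. Since $L_p/\cO_p^r$ has length $\nu_p(Q)$, we have $\Lambda_p\subset L_p\subset\Delta_p$. The space $\bigcap_p\Delta_p=Q^{-1}\cP_k^r$ has dimension $r(k+1)$. All residue fields are $\C$, so the codimension of $W(\Lambda)$ in this space is at most
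\[
\sum_p\dim\Delta_p/\Lambda_p=\sum_p\bigl(r\nu_p(Q)+\iota(\Lambda_p)\bigr)=rk,
\]
where we used $\iota(\Lambda_p)=-\iota(\Lambda_{\wt p})$. Thus $\dim W(\Lambda)\ge r$, and by Theorem~\ref{thm:class} every admissible family comes from a solution. The solution given by $\Lambda^T$ realizes $T$, by \eqref{eq:LT}.

For $d=1$, symmetric primes are toral, and each asymmetric pair has exactly one root in the open unit disc. The remaining claims follow from the list of admissible families, since $M_p\neq0$ exactly when $p\mid H$.
\end{proof}

\subsection{The main uniqueness result}

For $d,r\ge2$ a flip need not be realized, and we must find out which ones are. We do so by showing that $U$ is an affine function of its own determinant, unless it depends on one variable only.

For an $(r-1)\times r$ matrix $A$, let $\kappa(A)$ be the column of signed maximal minors defined by $\det\left[\begin{smallmatrix}A\\a\end{smallmatrix}\right]=a\,\kappa(A)$ for all rows $a$. For para-unitary $U$ we have
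\begin{equation}\label{eq:cross}
U\,\wt{(AU)}=\wt A,\qquad U\kappa(AU)=(\det U)\,\kappa(A).
\end{equation}
The first identity is $U\wt U=I_r$. The second follows from $\det\left[\begin{smallmatrix}AU\\aU\end{smallmatrix}\right]=\det\left[\begin{smallmatrix}A\\a\end{smallmatrix}\right]\det U$.

\begin{lemma}\label{lem:cofactor}
Let $Y=XU$ realize $T$, and let $g$ be a minor of order $r-1$ of $\Gamma$. Then every entry of $gTU$ belongs to the ideal generated by $T$ and $\wt T$.
\end{lemma}
\begin{proof}
Let $g=\det\Gamma_{IJ}$ with $|I|=|J|=r-1$, and form the $r\times r$ matrix $G=[\,\wt{Y_J}\ \ \kappa(Y_I)\,]$. Expansion along the last column and the Cauchy--Binet formula give $\det G=\det(Y_I\wt{Y_J})=g$. Write $\det U=\lambda\wt T/T$ with $\lambda\in\C$. By \eqref{eq:cross}, $UG=[\,\wt{X_J}\ \ (\det U)\kappa(X_I)\,]$. Multiplying on the right by $T\adj G$, we get
\[
gTU=[\,T\wt{X_J}\ \ \ \lambda\wt T\kappa(X_I)\,]\,\adj G .
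\]
The entries of $\adj G$ are polynomials, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:noether}
Let $T_1,T_2$ be coprime forms of the same degree $t$ that involve at least two variables. Let $\mathcal G$ be a family of forms whose common zero set has codimension at least three. If $a\in\cP_t$ satisfies $ga\in(T_1,T_2)$ for all $g\in\mathcal G$, then $a\in\C T_1+\C T_2$.
\end{lemma}
\begin{proof}
Let $\mathcal J$ be the ideal sheaf on $\cZ$ generated by $T_1$ and $T_2$. On each standard affine chart, it is the unit ideal or an ideal of height two with two generators. In the latter case all its associated primes have height two, by Macaulay's unmixedness theorem \cite[\S18.2]{Eis}. None of them contains all of $\mathcal G$, so $a$ lies in every primary component. Therefore $a\in H^0(\cZ,\mathcal J(t))$.

Since $T_1$ and $T_2$ are coprime, the Koszul sequence
\[
0\longrightarrow\cO_\cZ(-t)\longrightarrow\cO_\cZ^{\,2}\xrightarrow{\ (T_1,\,T_2)\ }\mathcal J(t)\longrightarrow0
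\]
is exact. By the K\"unneth formula,
\[
H^1(\cZ,\cO_\cZ(-t))=\bigoplus_j\Bigl(H^1(\mathbb P^1,\cO(-t_j))\otimes\bigotimes_{i\ne j}H^0(\mathbb P^1,\cO(-t_i))\Bigr).
\]
Each summand vanishes, because for every $j$ there is $i\ne j$ with $t_i>0$. So $\C^2=H^0(\cZ,\cO_\cZ^{\,2})$ maps onto $H^0(\cZ,\mathcal J(t))$.
\end{proof}

Flips in one variable need separate treatment. Expand $X$ in the monomials of the variables other than $z_j$, and stack the coefficients vertically into a matrix $X^{(j)}$. This is a univariate matrix polynomial with degree bound $n_j$. It has rank $r$, since $X^{(j)}u=0$ implies $Xu=0$. Let $Q_j$ be the GCD of its $r\times r$ minors. For $U\in\C(z_j)^{r\times r}$,
\begin{equation}\label{eq:unfold}
XU\text{ has entries in }\cP_n\iff X^{(j)}U\text{ has entries in }\cP_{n_j}.
\end{equation}

\begin{proposition}\label{prop:struct}
Suppose that $\codim\Sigma\ge3$, and let $XU$ realize a nonconstant flip $T$.
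\begin{enumerate}
\item If $T$ involves at least two variables, then $T$ divides $Xc$ for some $c\in\C^r\setminus\{0\}$.
\item If $T$ involves only the $j$th variable, then $U\in\C(z_j)^{r\times r}$ and $T$ divides $Q_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:cyclic}, the entries of $TU$ are forms of degree $\deg T$.

In the first case, apply Lemma~\ref{lem:noether} to each of these entries, with $\mathcal G$ the family of minors of order $r-1$ of $\Gamma$. Its hypothesis holds by Lemma~\ref{lem:cofactor}. We obtain constant matrices $C_0,C_1$ with
\[
TU=TC_0+\wt TC_1 .
\]
Here $C_1\ne0$, because $\det U$ is not constant. Now $\wt T\,XC_1=T(XU-XC_0)$, and $T$ is coprime to $\wt T$. So $T$ divides $XC_1$, and we take for $c$ a nonzero column of $C_1$.

In the second case, $TU$ involves only the $j$th variable, so $U\in\C(z_j)^{r\times r}$. By \eqref{eq:unfold} and Lemma~\ref{lem:para} applied to $X^{(j)}$, the quotient $Q_j\wt T/T$ is a form. Hence $T\mid Q_j$.
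\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication $1\Rightarrow2$ is Lemma~\ref{lem:elem}, and it needs no assumption on $\Sigma$.

For $2\Rightarrow1$, first let $\codim\Sigma\ge3$, and suppose that some solution is not equivalent to $X$. By Lemma~\ref{lem:cyclic}, it realizes a nonconstant flip $T$. Let $p$ be a prime factor of $T$; it is asymmetric. In the first case of Proposition~\ref{prop:struct}, $p$ divides some $Xc$ with $c\neq0$. In the second case, $p$ is linear, and its root $\alpha\in\mathbb P^1$ is a root of $Q_j$. Then $X^{(j)}(\alpha)c=0$ for some $c\ne0$, and again $p\mid Xc$. Either way, condition 2 fails.

If $d=1$ or $r=1$, a prime divides $Xc$ for some $c\ne0$ if and only if it divides $Q$. Since $H=Q\wt Q$, condition 2 then says that all prime factors of $H$ are symmetric. This proves the last statement. Together with Proposition~\ref{prop:uni}, it also proves $2\Rightarrow1$ for $d=1$.
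\end{proof}

\begin{corollary}[Almost everywhere uniqueness]\label{cor:generic}
Let $K\ge r$. Almost every $X\in\cP_n^{K\times r}$ satisfies $\codim\Sigma\ge3$. Suppose moreover that all $n_j\ge1$. If $K>r$ or $\min(d,r)\ge2$, then \eqref{eq:paf} is essentially unique for almost every $X$. Otherwise it is not essentially unique for almost every $X$.
\end{corollary}
\begin{proof}
\emph{The set $\Sigma$.} We may assume $r\ge2$. Consider the pairs $(A,B)\in\C^{K\times r}\times\C^{r\times K}$ with $\rank AB\le r-2$. For such a pair, either one factor has rank at most $r-2$, or both have rank $r-1$ and $\ker A\subset\operatorname{im}B$. The first condition has codimension at least four. The second defines a proper closed subset of an irreducible set of codimension at least two. So these pairs form a set of codimension at least three.

Let $\mathcal A=\cP_n^{K\times r}\times\cP_n^{r\times K}$. Evaluation at any point of $\cZ$ is linear and surjective, so
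\[
\{(A,B,\zeta)\in\mathcal A\times\cZ:\ \rank A(\zeta)B(\zeta)\le r-2\}
\]
has dimension at most $\dim\mathcal A+d-3$. Its fibres over $\mathcal A$ therefore have codimension at least three in $\cZ$, except over a proper algebraic subset of $\mathcal A$. The pairs $(X,\wt X)$ form a real subspace whose complexification is $\mathcal A$. Hence they avoid this subset for almost every $X$.

\emph{Condition 2.} Put $h(t)=\dim\cP_t=\prod_j(t_j+1)$. For $0\ne t\le n$, the vectors in $\cP_n^K$ that are divisible by a form of degree $t$ make up a cone of dimension at most $h(t)-1+Kh(n-t)$. Its codimension is at least
\begin{equation}\label{eq:codim}
(K-1)(h(t)-1)+K\epsilon,\qquad \epsilon:=h(n)-h(t)-h(n-t)+1 .
\end{equation}
Here $\epsilon\ge0$ counts the integer points of the box $[0,n]$ outside the boxes $[0,t]$ and $[t,n]$. The map $X\mapsto Xc$ is surjective for each $c\neq0$, and $[c]$ ranges over $\mathbb P^{r-1}$. So condition 2 holds for almost every $X$ provided that \eqref{eq:codim} is at least $r$ for all $t$.

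This is clear if $K>r$, since $h(t)\ge2$. Let $K=r\ge2$ and $d\ge2$. If $t=n$, then $h(t)\ge4$ and $3(r-1)\ge r$. If $t\ne n$, there are $i\ne j$ with $t_i>0$ and $t_j<n_j$. Lowering $t_i$ and raising $t_j$ by one gives a point outside both boxes, so $\epsilon\ge1$. In all these cases Theorem~\ref{thm:main} gives uniqueness.

\emph{The remaining cases.} Here $K=r$ and $\min(d,r)=1$. By Theorem~\ref{thm:main}, uniqueness forces $Q=\det X$ to be proportional to $\wt Q$. Then the coefficients of $1$ and $z^{rn}$ in $\det X$ have equal moduli, which fails for almost every $X$.
\end{proof}

\section{Enumerating the factorizations}\label{sec:enum}

Let $\{p_1,\wt p_1\},\dots,\{p_k,\wt p_k\}$ be the pairs of asymmetric prime factors of $H$, and put $\mu_i=\nu_{p_i}(H)=\nu_{p_i}(Q)+\nu_{\wt p_i}(Q)$. A flip contains at most one prime from each pair, so there are $\prod_i(\mu_i+1)$ flips. For $d=r=1$ this is the number of solutions found in \cite{UFCB}. By Lemma~\ref{lem:cyclic}, it is an upper bound whenever $\codim\Sigma\ge2$. The next theorem says which flips occur.

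\begin{theorem}[Enumerating the solutions]\label{thm:enum}
Suppose that $\codim\Sigma\ge3$. The classes of solutions are in bijection with the flips $T$ that satisfy at least one of the following conditions.
\begin{enumerate}
\item $T$ divides $Xc$ for some unit vector $c\in\C^r$. The class is then given by \eqref{eq:elem}.
\item $T$ divides $Q_j$ for some $j$. The class is then that of $XU(z_j)$, where $X^{(j)}U$ realizes $T$ in the univariate problem for $X^{(j)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cyclic}, classes correspond bijectively to realized flips. The constant flip satisfies condition 1, and every other realized flip satisfies one of the two conditions by Proposition~\ref{prop:struct}. Conversely, a flip satisfying condition 1 is realized by Lemma~\ref{lem:elem}. A flip satisfying condition 2 is also a flip for $X^{(j)}$. It is realized for $X^{(j)}$ by Proposition~\ref{prop:uni}, and hence for $X$ by \eqref{eq:unfold}.
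\end{proof}

Thus, under this assumption, a solution either reverses a scalar factor of one constant combination of columns, or is obtained by a transformation in a single variable. For $r=1$, all $\prod_i(\mu_i+1)$ flips are realized.

When we only know that $\codim\Sigma\ge2$, each flip can still be tested by linear algebra, and the test uses $\Gamma$ alone. The map $T\mapsto S=Q\beta_T$ identifies flips with the forms $S$ such that $S\wt S=H$, up to scalars. Put
\[
V_S:=\{y\in\cP_n^K:\ \rank[\,\Gamma\ \ y\,]=r,\text{ and }S\text{ divides all }r\times r\text{ minors of }[\,\Gamma\ \ y\,]\}.
\]
These conditions are linear in $y$.

\begin{proposition}\label{prop:test}
Suppose that $\codim\Sigma\ge2$. The classes of solutions are in bijection with the forms $S$, up to scalars, such that $S\wt S=H$ and $\dim V_S=r$. If the columns of $Y_0$ are a basis of such a $V_S$, then $\Gamma=Y_0C\wt{Y_0}$ for a unique constant matrix $C$. This matrix is positive definite, and the class is that of $Y_0C^{1/2}$.
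\end{proposition}
\begin{proof}
We show that $V_S=XW(\Lambda^T)$ for $S=Q\beta_T$. The vectors $y\in\cP_n^K$ with $\rank[\,\Gamma\ \ y\,]=r$ are the vectors $Xu$ with $u\in\bigcap_pL_p$. Fix $p$, and use the notation of Lemma~\ref{lem:smith}. After changes of basis over $\cO_p$,
\[
\Gamma'=\diag(1,\dots,1,\pi^{\mu},0,\dots,0),\qquad X'u=(y_1,\dots,y_r,0,\dots,0)^\top,\qquad \mu=\nu_p(H).
\]
The $r\times r$ minors of $[\,\Gamma'\ \ X'u\,]$ generate the ideal $(\pi^\mu,y_r)$. The quotient $L_p/\Lambda_p^T$ has length $\nu_p(\beta_T)+\nu_p(Q)=\nu_p(S)\le\mu$. By \eqref{eq:images}, $u\in\Lambda_p^T$ if and only if $\nu_p(y_r)\ge\nu_p(S)$. This is exactly the divisibility condition at $p$, so $V_S=XW(\Lambda^T)$.

The bijection now follows from Lemma~\ref{lem:cyclic}. If $Y$ realizes $T$, then $V_S=Y\C^r$. So $Y=Y_0B$ with $B$ constant and invertible, and $C=BB^*$.
\end{proof}

\subsection{Case of $2\times2$ matrices in two variables}

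We now prove Theorem~\ref{thm:hard}. Let $d=2$, and let $P\in\cP_n$ be a nonconstant form all of whose prime factors involve both variables. Put
\begin{equation}\label{eq:family}
m=(z_1+w_1)^{n_1-1}(z_2+w_2)^{n_2},\qquad \rho=[\,z_1\ \ -w_1\,],\qquad
X=\begin{bmatrix}P&P\\ mz_1&-mw_1\end{bmatrix}.
\end{equation}
Then $\det X=-Pm(z_1+w_1)$. The primes $z_j+w_j$ are symmetric, so every flip divides $P$.

The entries $\Gamma_{11}=2P\wt P$ and $\Gamma_{22}=2m^2z_1w_1$ are coprime, so $\Sigma$ is finite. Condition 2 of Theorem~\ref{thm:main} holds as well. Indeed, by Lemma~\ref{lem:elem} an asymmetric prime dividing $Xc$ is a flip, so it involves both variables. But the second entry $m(c_1z_1-c_2w_1)$ of $Xc$ is nonzero and has no such factor.

\begin{lemma}\label{lem:line}
For the matrix \eqref{eq:family}, a flip $T$ is realized if and only if $\beta_T(0,z_2)$ is constant.
\end{lemma}
\begin{proof}
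The prime $z_1$ divides neither $T$ nor $\wt T$, so $\beta_T(0,z_2)$ is a nonzero rational function.

Suppose that $XU$ realizes $T$, and put $\rho'=\rho U$. The row $m\rho'$ is polynomial, and so is $T\rho'$ by Lemma~\ref{lem:cyclic}. Since $m$ and $T$ are coprime, $\rho'$ is a row of forms of degree $(1,0)$. By \eqref{eq:cross},
\[
U\wt{\rho'}=\wt\rho=\begin{bmatrix}w_1\\-z_1\end{bmatrix},\qquad
U\kappa(\rho')=(\det U)\begin{bmatrix}w_1\\z_1\end{bmatrix}.
\]
Restrict these identities to the line $z_1=0$, $w_1=1$, on which $U$ is an invertible matrix over $\C(z_2)$. There $\wt{\rho'}\neq0$ and $\kappa(\rho')=(\det U)\wt{\rho'}$. Both vectors are constant on the line, so $\det U$ is too.

Conversely, suppose that $\beta=\beta_T$ is constant on this line. After multiplying $T$ by a unimodular scalar, we can write the constant as $b/a$, with $a,b>0$ and $a^2+b^2=2$. Then $z_1$ divides $a\wt T-bT$, and by reversal $w_1$ divides $aT-b\wt T$. With $\xi=z_1/w_1$, put
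\[
U=\frac12\begin{bmatrix}1&0\\0&\xi\end{bmatrix}
\begin{bmatrix}1&1\\-1&1\end{bmatrix}
\begin{bmatrix}1&0\\0&\beta\end{bmatrix}
\begin{bmatrix}a&-b\\b&a\end{bmatrix}
\begin{bmatrix}1&0\\0&\xi^{-1}\end{bmatrix}
=\frac12\begin{bmatrix}a+b\beta&(a\beta-b)\xi^{-1}\\(b\beta-a)\xi&b+a\beta\end{bmatrix}.
\]
The product shows that $U$ is para-unitary with determinant $\beta$. The two divisibility relations show that $TU$ is polynomial. Since $T\mid P$, the first row of $XU$ is polynomial. The second row is $m\rho U=m\,[\,az_1\ \ -bw_1\,]$. So $XU$ is a solution, and it realizes $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $E_1,\dots,E_s$ be distinct nonempty subsets of $E_0=\{1,\dots,q\}$, where $q\ge1$. An \emph{exact cover} is a subfamily of $E_1,\dots,E_s$ that partitions $E_0$. Deciding whether one exists is NP-complete \cite{Karp}. Put $f_k(z_2)=\prod_{i\in E_k}(z_2-i)$ for $0\le k\le s$, and define forms $p_k$ of degree $(1,|E_k|)$ by
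\[
\wt p_0=2z_1+f_0(z_2),\qquad p_k=z_1+f_k(z_2)\quad(1\le k\le s).
\]
Each displayed form is linear in $(z_1,w_1)$, with coprime coefficients $w_2^{|E_k|}$ and $f_k$ up to scalars. So it is a prime, and it involves both variables. The displayed forms are pairwise non-proportional. They have nonzero constant terms, whereas their reversals have constant term zero. Hence the $2s+2$ primes $p_k,\wt p_k$ are distinct.

Take $P=p_0p_1\cdots p_s$ in \eqref{eq:family}. The flips are the products $T=\prod_{k\in\mathcal S}p_k$ with $\mathcal S\subset\{0,\dots,s\}$. The function $\beta_T$ is the product of the corresponding $\beta_{p_k}$, and
\[
\beta_{p_0}(0,z_2)=\frac12\prod_{i\in E_0}\frac{z_2-i}{z_2},\qquad
\beta_{p_k}(0,z_2)=\prod_{i\in E_k}\frac{z_2}{z_2-i}\quad(k\ge1).
\]
If $0\notin\mathcal S$, then $\beta_T(0,z_2)$ is constant only for $\mathcal S=\emptyset$. If $0\in\mathcal S$, it is constant if and only if each $i\in E_0$ lies in exactly one $E_k$ with $k\in\mathcal S\setminus\{0\}$. By Lemmas~\ref{lem:cyclic} and~\ref{lem:line},
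\[
\#\{\text{classes of solutions}\}=1+\#\{\text{exact covers}\}.
\]
The degree bound is $n=(s+1,\sum_{k=0}^s|E_k|)$. The coefficients of $P$ are integers of modulus at most $(2+(q+1)!)^{s+1}$, and those of $m$ are at most $2^{n_1+n_2}$. So $X$ can be written down in polynomial time. We saw that $\Sigma$ is finite and that condition 2 holds. The factorization is essentially unique if and only if there is no exact cover, which proves both statements.
\end{proof}

\begin{example}
For $q=s=1$ we get $n=(2,2)$ and $P=(z_1+z_2-1)(z_1-z_1z_2+2z_2)$. There are exactly two classes. Neither prime factor of $P$ can be reversed alone, but the two can be reversed together.
\end{example}

\begin{remark}
Unlike the cases $d=1$ and $r=1$, for $d=r=2$ the GCDs of the minors of $\Gamma$ do not decide uniqueness. Take an instance without an exact cover, so that \eqref{eq:family} gives an essentially unique factorization. The matrix $\diag(P,m(z_1+w_1))$ gives the same $H$, and its auto-correlation matrix also has coprime entries. Yet it has $2^{s+1}$ classes of solutions, by Lemmas~\ref{lem:elem} and~\ref{lem:cyclic}.
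\end{remark}

\end{document}
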